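\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pagg}{p_{\mathrm{agg}}}
\newcommand{\Jagg}{J_{\mathrm{agg}}}
\newcommand{\Jstar}{J_*}
\newcommand{\eteach}{\varepsilon_{\mathrm{teach}}}
\newcommand{\Gsc}{G_{\mathrm{sc}}}
\newcommand{\tout}{\theta_{\mathrm{out}}}

\title{What Does the Student See?\\
A Short Convergence Proof for Federated Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Distillation, each client learns from a teacher assembled from the predictions of all clients on public inputs.
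Kovalchuk et al.\ proved that this procedure converges, for smooth nonconvex and for Polyak--\L ojasiewicz objectives, up to an error floor set by the teacher.
Their proof bounds the teacher's mean squared error, converts it into a gradient error, and combines the result with the mismatch between the distillation and supervised objectives.
We replace these three estimates by one identity and one application of the Cauchy--Schwarz inequality.
In the identity, the zero-mean part of the teacher's error cancels and the mismatch appears as one additional class.
The usual descent step then gives both rates with the original constants.
The result is slightly stronger: the teacher's squared bias can replace its mean squared error, and no assumption on the variances or correlations of client predictions is used.
\end{abstract}

\section{Introduction}

Federated Distillation (FD) lets clients train together by sharing predictions on an unlabeled public dataset \citep{li2019,lin2020}.
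A server merges the predictions into soft labels, and every client fits its model to them.
The clients thus descend one objective, the distillation loss, while being judged by another, the supervised loss.

\citet{kovalchuk2026} quantify what this substitution costs.
Their main result consists of a stationarity rate for smooth objectives and a linear rate under the Polyak--\L ojasiewicz (PL) condition, each up to an explicit floor.
To reach the descent argument, they pass through three lemmas and a proposition, which estimate the sources of error separately.

However, the distillation gradient is \emph{linear} in the teacher.
If this is used before any norm is taken, one source of error vanishes and the other two become terms of a single sum.
This note makes the following contributions.
\begin{enumerate}
\item We prove both rates directly from the assumptions, with the same constants and the same range of stepsizes. See Section~\ref{sec:rates} for the statement and Appendix~\ref{app:proof} for the entire proof.
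\item We show that the theorem holds with the teacher's squared bias in place of its mean squared error (MSE), and that the resulting floor is attained. See Section~\ref{sec:comparison}.
\end{enumerate}

\section{Related Work}

We review the theorem being reproved and the two lines of work from which we borrow.

\paragraph{Federated Distillation.}
Distillation \citep{hinton2015} from averaged client predictions was used in federated training by \citet{li2019} and \citet{lin2020}.
\citet{kovalchuk2026} allow the averaging weights to depend on the input.
The setting, the assumptions and the form of the bounds below are theirs, and theirs is the only earlier proof of the complete result that we know.

\paragraph{Biased SGD.}
The descent argument for nonconvex SGD appears in \citet{ghadimi2013}, and its use under the PL condition in \citet{polyak1963} and \citet{karimi2016}.
\citet[Lemma~2]{ajalloeian2020} extend it to biased gradients, and \citet{demidovich2023} treat a wider family of estimators.
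These two works start from a condition on the bias, which in FD has to be derived.
Our simplification lies in that derivation.
Our descent step, like that of Kovalchuk et al., is the one of Ajalloeian and Stich.

\paragraph{Imperfect Teachers.}
\citet{menon2020} use linearity in the teacher and Cauchy--Schwarz to compare the distilled risk with the true risk.
\citet{dao2021} analyze distillation as biased SGD.
It is also known that unbiased teacher noise leaves the expected gradient unchanged \citep{anshumann2025} and costs only a term proportional to the stepsize \citep{morad2026}.
We apply this cancellation to a biased teacher.
We also rely on the folklore observation that Young's inequality for $\|u+v\|^2$ is a two-term case of Cauchy--Schwarz.

\section{Setting}
\label{sec:setting}

There are $M$ clients and $C$ classes.
The supervised objective $F:\RR^d\to\RR$ is the average of the clients' risks; it has a minimizer $\theta^*$ and minimum $F^*$.
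The model outputs a vector $f(x,\theta)$ of positive class probabilities.
We write
\[
p^*(x):=f(x,\theta^*),\qquad s_k(x,\theta):=\nabla_\theta\log f_k(x,\theta)\quad(k=1,\dots,C)
\]
for the reference predictor and the class scores. All norms are Euclidean.

\subsection{Two-stage training}

\textbf{Stage 1} produces client predictions $q_i(x)$, which the server turns into a probability vector $\pagg(x)$.
The main example is probability mixing, $\pagg=\sum_i w_iq_i$, with convex weights $w=w(x)$.
Any other rule is allowed, and for such a rule we take $w$ to be constant.
Given a public input $x$, the pair $(w,\pagg)$ may be deterministic or random.
The symbol $\E_x$ integrates over $(x,w,\pagg)$ with the model parameters held fixed.

\textbf{Stage 2} runs SGD, $\theta_{t+1}=\theta_t-\gamma g_t$, on the first of the two objectives
\[
\Jagg(\theta):=\E_x\KL\big(\pagg(x)\,\|\,f(x,\theta)\big),\qquad
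\Jstar(\theta):=\E_x\KL\big(p^*(x)\,\|\,f(x,\theta)\big).
\]
Like \citet{kovalchuk2026}, we study one run of Stage~2 after Stage~1 has ended, so $\theta_0$ and the function $\Jagg$ are fixed.
Like them, we take differentiation under $\E_x$ to be valid:
\begin{equation}\label{eq:linear}
\nabla\Jagg(\theta)=-\E_x\sum_{k=1}^C p_{\mathrm{agg},k}(x)\,s_k(x,\theta),\qquad
\nabla\Jstar(\theta)=-\E_x\sum_{k=1}^C p^*_k(x)\,s_k(x,\theta).
\end{equation}

\section{Theoretical Analysis}

We define the part of the teacher's error that matters, state the rates, and compare the two proofs.

\subsection{Teacher bias}

The systematic error, the squared bias and the MSE of the teacher are
\[
r:=\E\big[p^*(x)-\pagg(x)\mid x,w\big]\in\RR^C,\qquad
B_w^2:=\E_x\|r\|^2,\qquad
\eteach:=\E_x\|\pagg(x)-p^*(x)\|^2.
\]
Conditional expectation does not increase second moments, so $B_w^2\le\eteach$.

\subsection{Convergence rates}
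\label{sec:rates}

We use four of the five assumptions of \citet{kovalchuk2026}; they are written out in Appendix~\ref{app:assumptions}.
There $\nu^2$ bounds the variance of $g_t$, $L$ is the smoothness constant of $F$, the constants $c$ and $b$ bound the mismatch $\nabla\Jstar-\nabla F$, and $\Gsc^2$ bounds the energy of the scores.

\begin{theorem}[Convergence of Stage 2]\label{thm:main}
Let Assumptions~\ref{ass:noise}--\ref{ass:score} hold.
Take any $\alpha>c/(1-c)$, any $0<\gamma\le1/L$ and any $\varepsilon\ge B_w^2$, and set
\[
m:=\Big(1+\frac1\alpha\Big)c<1,\qquad
\zeta^2:=(1+\alpha)\Gsc^2\,\varepsilon+\Big(1+\frac1\alpha\Big)b^2,\qquad
\Phi:=\frac{\zeta^2+L\gamma\nu^2}{1-m}.
\]
Write $\Delta_t:=\E F(\theta_t)-F^*$, and let $T\ge1$.
\begin{enumerate}
\item[(i)] An iterate $\tout$ drawn uniformly from $\theta_0,\dots,\theta_{T-1}$ satisfies
\[
\E\|\nabla F(\tout)\|^2\le\frac{2\Delta_0}{T\gamma(1-m)}+\Phi.
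\]
\item[(ii)] If for some $\mu>0$ the PL condition $\|\nabla F(\theta)\|^2\ge2\mu(F(\theta)-F^*)$ holds for all $\theta$, then
\[
\Delta_T\le\big(1-\gamma\mu(1-m)\big)^T\Delta_0+\frac{\Phi}{2\mu}.
\]
\end{enumerate}
\end{theorem}

The choice $\varepsilon=\eteach$ gives exactly the result of \citet{kovalchuk2026}, namely their Theorems~C.9 and~C.10 with the constants of their Proposition~4.2.
Their version for probability mixing is the choice
\begin{equation}\label{eq:mixing}
\varepsilon=B_w^2+\sigma^2\big(\rho_c+(1-\rho_c)\chi\big),\qquad \chi:=\E_x\sum_i w_i^2,
\end{equation}
where $\sigma^2$ and $\rho_c\in[0,1]$ control the variances and correlations of the $q_i$.
This choice is admissible simply because its second summand is nonnegative.

\begin{corollary}[Iteration complexities]\label{cor:complexity}
In the setting of Theorem~\ref{thm:main}, let $\eta>0$.
With $\gamma=\min\{1/L,\ \eta(1-m)/(2L\nu^2)\}$, read as $1/L$ when $\nu=0$, we have $\E\|\nabla F(\tout)\|^2\le\zeta^2/(1-m)+\eta$ once
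\begin{equation}\label{eq:complexity}
T\ge\max\Big\{\frac{4L\Delta_0}{(1-m)\eta},\ \frac{8L\nu^2\Delta_0}{(1-m)^2\eta^2}\Big\}.
\end{equation}
Under the PL condition, for every $0<\gamma\le1/L$, we have $\Delta_T\le\Phi/(2\mu)+\eta$ once
\[
T\ge\frac{1}{\gamma\mu(1-m)}\log\frac{\Delta_0}{\eta}.
\]
\end{corollary}

These are Corollaries~4.3 and~4.4 of \citet{kovalchuk2026}.
They display only the second entry of \eqref{eq:complexity}, which is the maximum in the case their proof treats, $\eta(1-m)\le2\nu^2$.
The first entry is needed when the noise is small, since the second vanishes at $\nu=0$.

\paragraph{Proof sketch.}
By \eqref{eq:linear}, class $k$ contributes its systematic error $r_k$ times its score $s_k$ to the gradient bias $\nabla\Jagg-\nabla F$.
What remains is the mismatch $\nabla\Jstar-\nabla F$.
We write it as the contribution $r_0s_0$ of a fictitious class with $r_0^2=\alpha\varepsilon$.
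Cauchy--Schwarz bounds the squared gradient bias by the total squared error times the total score energy of the $C+1$ classes.
In expectation this product is at most $m\,\E\|\nabla F\|^2+\zeta^2$, which is what the descent step requires.
Appendix~\ref{app:proof} gives every line.

\subsection{Comparison with the original analysis}
\label{sec:comparison}

Table~\ref{tab:comparison} shows what becomes of each part of the original proof.

\begin{table}[ht]
\centering
\small
\caption{The two proofs. Numbers in the left column refer to \citet{kovalchuk2026}.}
\label{tab:comparison}
\begin{tabular}{p{0.56\textwidth}p{0.36\textwidth}}
\toprule
Original proof & This proof\\
\midrule
Variance and correlation assumption (C.1), conditional variance identity (Lemma~C.7), expansion over pairs of clients (Lemma~4.1)
& Not needed: the centered errors cancel in the identity \eqref{eq:identity}\\
\addlinespace
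Jensen, Frobenius-norm and Cauchy--Schwarz inequalities (Lemma~C.8), then Young's inequality (Proposition~4.2)
& One Cauchy--Schwarz inequality, \eqref{eq:cs}\\
\addlinespace
Descent step, then telescoping or unrolling (Theorems~C.9 and~C.10)
& The same step, centered at the floor in \eqref{eq:descent}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{On the size of the floor.}
If the teacher is a deterministic function of $x$, then $B_w^2=\eteach$ and our floor equals the original one.
For a randomized teacher it can be smaller.
For example, a teacher that returns a fresh one-hot label drawn from $p^*(x)$ has $B_w=0$, whereas $\eteach=1-\E_x\|p^*(x)\|^2$.
Its noise enters our bounds only through $L\gamma\nu^2$, which vanishes with the stepsize.
In the other direction, Appendix~\ref{app:tight} gives a two-class problem whose iterates sit exactly at the floors in (i) and (ii).

\paragraph{On averaging over Stage 1.}
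One may also want to average the guarantee over the random outcome of Stage~1.
That randomness is shared by all steps of Stage~2 and does not cancel.
Suppose the assumptions hold with the same constants for each outcome.
Then Theorem~\ref{thm:main} applies to each outcome, with $\varepsilon$ equal to its MSE.
Both bounds are affine in $(\varepsilon,\Delta_0)$, so they can be averaged.
Under the variance and correlation assumption, the averaged MSE is at most \eqref{eq:mixing}, with all expectations now including Stage~1.
For completeness we prove this in Appendix~\ref{app:mse}; the proof of Theorem~\ref{thm:main} does not use it.

\subsection{Limitations}

The original proof is already elementary.
We shorten its distillation-specific part and claim no novelty for the descent step.
We also inherit its scope: one round, a common parameter space, and a mismatch bound that is assumed along the trajectory.

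\section{Conclusion}

The expected distillation gradient sees a teacher only through its conditional mean, and the mismatch between objectives acts on that gradient like one more class.
These two facts reduce the convergence theorem for Federated Distillation to one Cauchy--Schwarz inequality followed by one descent step, with no loss in the constants.

\appendix

\section{Theoretical Analysis (Assumptions and Proofs)}

\subsection{Assumptions}
\label{app:assumptions}

Conditions that involve $t$ are required for every $t\ge0$.

\begin{assumption}[Gradient noise]\label{ass:noise}
$\E[g_t\mid\theta_t]=\nabla\Jagg(\theta_t)$ and $\E\big[\|g_t-\nabla\Jagg(\theta_t)\|^2\mid\theta_t\big]\le\nu^2$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
$\nabla F$ is $L$-Lipschitz. In particular, for all $\theta,v\in\RR^d$,
\begin{equation}\label{eq:smooth}
F(\theta+v)\le F(\theta)+\ip{\nabla F(\theta)}{v}+\tfrac L2\|v\|^2.
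\end{equation}
\end{assumption}

\begin{assumption}[Alignment]\label{ass:align}
For some $c\in[0,1)$ and $b\ge0$,
\[
\E\|\nabla\Jstar(\theta_t)-\nabla F(\theta_t)\|^2\le c\,\E\|\nabla F(\theta_t)\|^2+b^2.
\]
\end{assumption}

The original assumption also lists $c=1$, but then no $\alpha>c/(1-c)$ exists, so no case is lost.

\begin{assumption}[Score energy]\label{ass:score}
$\E\big[\E_x\sum_{k=1}^C\|s_k(x,\theta_t)\|^2\big]\le\Gsc^2$.
\end{assumption}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}
Both bounds are continuous in $\varepsilon$, so we may assume $\varepsilon>0$.
Fix $t$ and write $u=\nabla F(\theta_t)$, $h=\nabla\Jagg(\theta_t)$, $e=\nabla\Jstar(\theta_t)-u$ and $s_k=s_k(x,\theta_t)$.

\emph{Step 1: one more class.}
Put $r_0:=\sqrt{\alpha\varepsilon}$ and $s_0:=e/r_0$.
Under $\E_x$ the scores are functions of $x$ alone, so \eqref{eq:linear} and the tower rule give
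\begin{equation}\label{eq:identity}
h-u=e+\E_x\sum_{k=1}^C(p^*_k-p_{\mathrm{agg},k})\,s_k=\E_x\sum_{k=0}^C r_ks_k.
\end{equation}
Apply Cauchy--Schwarz for $\E_x\sum_k$ to each of the $d$ coordinates and add the results.
Since $\E_x\sum_{k=0}^Cr_k^2=\alpha\varepsilon+B_w^2\le(1+\alpha)\varepsilon$, we obtain
\begin{equation}\label{eq:cs}
\|h-u\|^2\le(1+\alpha)\,\varepsilon\,\Big(\frac{\|e\|^2}{\alpha\varepsilon}+\E_x\sum_{k=1}^C\|s_k\|^2\Big).
\end{equation}
By Assumptions~\ref{ass:align} and~\ref{ass:score}, the right side has expectation at most $m\,\E\|u\|^2+\zeta^2$.

\emph{Step 2: descent.}
Use, in turn, \eqref{eq:smooth} with $v=-\gamma g_t$ and Assumption~\ref{ass:noise}, then $L\gamma\le1$, then Step~1:\footnote{All expectations are finite, by induction from the fixed $\theta_0$. If $\theta_t$ is square integrable, smoothness makes $F(\theta_t)$ integrable and $u$ square integrable. Step~1 and Assumption~\ref{ass:noise} then make $h$, $g_t$ and $\theta_{t+1}$ square integrable.}
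\begin{align}
\Delta_{t+1}-\Delta_t
&\le-\gamma\,\E\ip{u}{h}+\frac{L\gamma^2}{2}\big(\E\|h\|^2+\nu^2\big)\nonumber\\
&\le\frac\gamma2\big(\E\|h-u\|^2-\E\|u\|^2+L\gamma\nu^2\big)
\le\frac{\gamma(1-m)}{2}\big(\Phi-\E\|\nabla F(\theta_t)\|^2\big).\label{eq:descent}
\end{align}
Averaging \eqref{eq:descent} over $t=0,\dots,T-1$ and using $\Delta_T\ge0$ proves (i).

Part (ii) is trivial if $F$ is constant.
Otherwise $\mu\le L$, because the PL condition and \eqref{eq:smooth} with $v=-\nabla F/L$ give $2\mu(F-F^*)\le\|\nabla F\|^2\le2L(F-F^*)$.
Hence $\lambda:=1-\gamma\mu(1-m)\ge0$.
Inserting $\E\|\nabla F(\theta_t)\|^2\ge2\mu\Delta_t$ into \eqref{eq:descent} yields
\[
\Delta_{t+1}-\frac{\Phi}{2\mu}\le\lambda\Big(\Delta_t-\frac{\Phi}{2\mu}\Big),
\qquad\text{and so}\qquad
\Delta_T-\frac{\Phi}{2\mu}\le\lambda^T\Delta_0.\qedhere
\]
\end{proof}

Step~2 uses nothing from Step~1 except $\E\|h-u\|^2\le m\,\E\|u\|^2+\zeta^2$.
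It therefore also covers the abstract biased oracle for which Theorems~C.9 and~C.10 of \citet{kovalchuk2026} are phrased.

\subsection{Iteration complexities}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
The stated stepsize gives $\Phi\le\zeta^2/(1-m)+\eta/2$.
Condition \eqref{eq:complexity} says that $T\ge4\Delta_0/(\gamma(1-m)\eta)$, so the first term in (i) is at most $\eta/2$.
The second claim follows from (ii) and $0\le\lambda\le\exp(-\gamma\mu(1-m))$.
\end{proof}

\section{Additional Results}

Neither of the following results is used above. They support the remarks in Section~\ref{sec:comparison}.

\subsection{The floor is attained}
\label{app:tight}

\citet{ajalloeian2020} show that the floor is tight for an abstract biased oracle, by considering a point where the biased gradient vanishes.
The same idea works within the distillation model.

Fix $c\in(0,1)$, $b\ge0$ and $\delta\in(0,\frac12)$.
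By the intermediate value theorem, some $A>\delta$ satisfies $(A-\delta)^2=cA^2+b^2$.
Take a single input, $C=2$, $d=1$ and $f_1(\theta)=1/(1+\exp(-\theta))$.
Define $\theta^*>0$ by $f_1(\theta^*)=\frac12+\delta$, and let $F(\theta)=\frac L2(\theta-\theta^*)^2$ with $L=\mu=A/\theta^*$.
Let $\pagg=(\frac12,\frac12)$ and $\theta_0=0$, and use exact gradients, so that $\nu=0$.

Then $\nabla\Jagg(0)=0$, so $\theta_t=0$ for all $t$.
At this point $\nabla F=-A$, $\nabla\Jstar=-\delta$ and $s_1=-s_2=\frac12$.
The assumptions therefore hold with $\Gsc^2=\frac12$, and $B_w^2=2\delta^2$.
For $\varepsilon=B_w^2$ and $\alpha=(A-\delta)/\delta$,
\[
mA^2+\zeta^2=\frac{A}{A-\delta}\,(A-\delta)^2+\frac A\delta\,\delta^2=A^2.
\]
As $\zeta>0$, this shows that $m<1$, so $\alpha$ is admissible, and that $\Phi=A^2$.
Thus $\|\nabla F(\theta_t)\|^2=\Phi$ and $\Delta_t=\Phi/(2\mu)$ for every $t$.

\subsection{Teacher MSE for probability mixing}
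\label{app:mse}

The following is Lemma~4.1 of \citet{kovalchuk2026}, and the proof is their computation in compact form.
The expectations here, including those defining $r$, $B_w$, $\chi$ and $\eteach$, may also range over Stage~1.

\begin{lemma}[Teacher MSE]
Let $\pagg=\sum_iw_iq_i$ with convex weights, and put $z_i:=q_i-\E[q_i\mid x,w]$ and $K_{ij}:=\E[\ip{z_i}{z_j}\mid x,w]$.
If $K_{ii}\le\sigma^2$ and $K_{ij}\le\rho_c\sigma^2$ for $i\ne j$, then $\eteach\le B_w^2+\sigma^2(\rho_c+(1-\rho_c)\chi)$.
\end{lemma}

\begin{proof}
We have $\pagg-p^*=-r+\sum_iw_iz_i$, where each $z_i$ has conditional mean zero.
Also $K_{ij}\le\sigma^2(\rho_c+(1-\rho_c)\mathbf 1_{i=j})$ for all $i,j$. Therefore
\[
\E\big[\|\pagg-p^*\|^2\mid x,w\big]
=\|r\|^2+\sum_{i,j}w_iw_jK_{ij}
\le\|r\|^2+\sigma^2\Big(\rho_c+(1-\rho_c)\sum_iw_i^2\Big).
\]
Taking expectations finishes the proof.
\end{proof}

\end{document}
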